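\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\hH}{\widehat{H}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal Polar Coding without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a linear compression scheme that is universal over all stationary sources on a prime alphabet $\F_a$, with no assumption of independence, mixing or ergodicity. For every rate $R$ and every large $n$, a deterministic polynomial-time procedure gives a matrix with at most $(R+n^{-c})n$ rows, where $c>0$ depends only on $a$. For any stationary source, the probability that $n$ consecutive symbols have empirical entropy at most $R$ and yet are not recovered is at most $n^{-c}$. The empirical entropy may be of order $\lfloor c\log_a n\rfloor$. The decoder is randomized, runs in quasi-linear time and is told nothing about the source. The main step is a polarization theorem for individual sequences, in which each level of the transform uses a constant number of random bits.

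For sparse recovery with $n^{1-c}\le k\le(1-1/a)n$, this gives a deterministic matrix with $k\log_a(n/k)+O(k)$ rows that recovers every $k$-sparse vector with high probability after a random cyclic shift. Its kernel is an explicit linear code with polynomial gap to capacity against arbitrary errors of weight at most $k$, provided they are chosen independently of a shared random rotation.
\end{abstract}

\section{Introduction}

Polar codes \cite{ari} are explicit linear codes that attain Shannon's limits with quasi-linear complexity. They do so with a \emph{polynomial gap}: at block length $n$, the rate is within $n^{-c}$ of the limit for a constant $c>0$ \cite{gx,hau,gv,bgnrs}. The basic theory assumes that the source, or the noise, is memoryless and of known distribution.

Abbe \cite{abbe} asked how much of this knowledge can be dropped. He gave a universal scheme for binary i.i.d.\ sources, in which extra stored symbols, called \emph{checkers}, tell the decoder which model to use. He showed that on larger alphabets the usual selection of rows is not universal. He also used polarization to build a deterministic sketching matrix for i.i.d.\ sparse signals.

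In this paper we remove both the knowledge of the distribution and the independence, and we keep the polynomial gap.

\subsection{Source polarization}

Throughout, $a$ is a fixed prime, and $\log$ and entropies are in base $a$. Unspecified constants depend only on $a$. We write $[n]=\{0,\dots,n-1\}$ and $X^n=(X_0,\dots,X_{n-1})$.

\begin{thm}[\cite{ari3,sta}]\label{classic}
Let $X^N$ be i.i.d.\ with distribution $p$ on $\F_a$, where $N=2^\nu$, and let $U^N=X^NG_N$ with $G_N=\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]^{\otimes\nu}$. For $\delta\in(0,1)$, the fraction of indices $i$ with $H(U_i|U^i)>\delta$ tends to $H(p)$.
\end{thm}

{\it The role of the model.} To compress, one stores the $U_i$ of high entropy and guesses the others in order. The model is used three times. Independence drives the entropies apart. The distribution determines which indices to store. It also supplies the guesses.

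These requirements have been relaxed in several ways. The codes of \cite{hu,sw} are universal for memoryless channels. \c{S}a\c{s}o\u{g}lu and Tal \cite{st} prove polarization under a mixing condition, and exhibit a stationary ergodic source that does not polarize. Shuval and Tal \cite{sht} give a universal transform for classes of hidden Markov processes. Guruswami, Nakkiran and Sudan \cite{gns} obtain a polynomial gap for a known hidden Markov source, at lengths polynomial in its mixing time. Neural polar decoders \cite{hap} learn the decoding operations from training data.

A separate line of work treats arbitrary error patterns of bounded weight. Smith \cite{smith} scrambles them with a shared pseudorandom permutation. Guruswami and Smith \cite{gs} avoid shared randomness by using a randomized nonlinear encoder. These constructions rely on concatenation with short inner codes and are stated for a fixed gap to capacity. Cheraghchi \cite{cher} obtains small explicit ensembles of linear codes for general additive noise, decoded by exhaustive search.

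\subsection{Goals}

We want a single deterministic matrix and no model. Linearity is what separates this problem from Lempel--Ziv compression. A linear sketch can be updated when the signal changes, and a linear compressor is the parity-check matrix of a channel code.

Some assumption on the signal is needed. A matrix that distinguishes all vectors of weight at most $\e n$ has a kernel of minimum distance about $2\e n$, and this rules out the entropy rate (see Remark \ref{plotkin}). We assume only \emph{stationarity}, and the process may depend on $n$. For example, take any $x\in\F_a^n$, rotate it by a uniformly random amount, and extend it periodically. This process is stationary and contains at most $\log_2n$ random bits.

We are not aware of an earlier explicit linear scheme with polynomial gap and polynomial-time decoding under stationarity alone, even for binary sources of bounded weight.

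\section{Results}

Theorem \ref{polar} shows that an \emph{individual} sequence polarizes at polynomial speed if the symbols combined at each level are paired along a random matching of a constant-degree expander. The whole transform uses logarithmically many random bits.

Theorem \ref{main} is the main result. For large $n$ it gives a deterministic matrix with at most $(R+n^{-c})n$ rows and a randomized quasi-linear decoder. For every stationary source, the probability of having empirical entropy at most $R$ and being decoded wrongly is at most $n^{-c}$. The entropy may be conditioned on any function of the previous $n^c$ symbols that takes at most $n^c$ values. Only the decoder needs this function.

Theorem \ref{sparse} treats stationary $k$-sparse signals with $n^{1-c}\le k\le(1-1/a)n$. It uses $k\log(n/k)+O(k)$ measurements, and the leading constant is optimal. The corresponding theorem of \cite{abbe} assumes i.i.d.\ signals and has leading term $(a-1)k\log(n/k)$. Proposition \ref{small} covers smaller $k$ for binary signals.

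Several tools are borrowed. The checkers come from \cite{abbe}, the staircase of Reed--Solomon codes from \cite{hu}, and the quantization of messages from \cite{tv}. The treatment of memory by successive columns follows \cite{gns}. Recursive pairing with few random bits is the idea behind \cite{nisan,rv}, and rounding with a random offset is due to Saks and Zhou \cite{sz}. Using all the codes of an ensemble side by side is Justesen's idea \cite{jus}. The new parts are polarization under a constant amount of dependence, a decoder that learns this dependence, and the use of stationarity as a random seed.

\section{Definitions and mathematical preliminaries}

For functions $u,z$ on a finite set $V$, let $\hH(u|z)=H(u(v)|z(v))$ with $v$ uniform on $V$. We will often use the cross-entropy bound: for any distributions $Q_z$ on $\F_a$,
\begin{align}
H(U|Z)\le\E\log\bigl(1/Q_Z(U)\bigr).\label{cross}
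\end{align}

\begin{definition}[Weak independence]
Two finitely valued random variables $S,S'$ with the same law are \emph{$\lambda$-independent} if, for all complex functions $f,g$,
\[
|\E f(S)g(S')-\E f(S)\,\E g(S')|\le\lambda\|f(S)\|_2\|g(S')\|_2 .
\]
\end{definition}

The property is preserved when the same function is applied to $S$ and $S'$.

\begin{definition}[Pairings]
A \emph{pairing} of $V$ is a set of $|V|/2$ ordered pairs in which every element of $V$ occurs once.
\end{definition}

\begin{lemma}\label{pair}
For every $\lambda>0$ there is $\Delta$ with the following property. For every large enough power of two $K$, one can construct in time $K^{O(1)}$ a list of $\Delta$ pairings of $[K]$ such that the two members of a uniform pair from a uniform pairing are uniform on $[K]$ and $\lambda$-independent.
\end{lemma}
\begin{proof}
Fix $r$ with $1/(2^r-1)\le\lambda$ and identify $[K]$ with $V\times\{0,1\}^r$. Take a regular multigraph on $V$, of degree $d=d(\lambda)$, whose symmetric transition matrix $P$ has all nontrivial eigenvalues in $[-\lambda,\lambda]$. A power of an explicit expander \cite{alon} will do. By K\H{o}nig's theorem, $P$ is the average of $d$ permutation matrices $\sigma_i$.

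For each $i$ and each nonzero $t\in\{0,1\}^r$, form the pairs $((v,z),(\sigma_iv,z\oplus t))$, where $z$ precedes $z\oplus t$ lexicographically. This is a pairing. List these pairings and their reversals. The first member of a random pair is then uniform. The second is obtained from it by the transition matrix $P\otimes P_0$, where $P_0$ is the walk on the complete graph with $2^r$ vertices. All nontrivial eigenvalues of this symmetric matrix lie in $[-\lambda,\lambda]$.
\end{proof}

\begin{definition}[Tables]\label{deftable}
Let $P'$ be a nonnegative array on $\F_a\times\mathcal Z$, and let $q$ be a positive integer. Let $p'_z$ be $P'(\cdot,z)$ normalized to sum to one, or the uniform distribution if $P'(\cdot,z)=0$. The \emph{table} and the \emph{guess} of $P'$ are
\[
T(z)=\bigl(\lfloor q\,p'_z(u)\rfloor\bigr)_{u\in\F_a},\qquad
\hat u(z)=\arg\max_u p'_z(u),
\]
with ties broken in a fixed way. The table takes at most $(q+1)^a$ values.
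\end{definition}

\begin{lemma}\label{table}
Let $(U,Z)$ have law $P$, and let $\|P-P'\|_1\le\beta\le1$.
\begin{enumerate}
\item If $P'$ is a probability law, the conditional entropies under $P$ and $P'$ differ by $O(\sqrt\beta)$.
\item If $\beta=1/q$, then
\begin{align*}
H(U|T(Z))&\le H(U|Z)+O(q^{-1/2}),\\
\pp\{U\ne\hat u(Z)\}&\le H(U|Z)\ln a+2/q.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_z$ be the law of $U$ given $Z=z$. Writing $P(z),P'(z)$ for the sums over $u$, we have
\[
P(z)\|p_z-p'_z\|_1\le\|P(\cdot,z)-P'(\cdot,z)\|_1+|P(z)-P'(z)|.
\]
Hence $\E\|p_Z-p'_Z\|_1\le2\beta$. Also $|H(p)-H(p')|=O(\|p-p'\|_1^{1/2})$ for distributions on $\F_a$. Part 1 follows by Jensen's inequality, since changing the law of $Z$ costs at most $\beta$.

In part 2, $\E\|p_Z-T(Z)/q\|_1\le(a+2)/q$. By convexity, the same bound holds with $p_Z$ replaced by the law of $U$ given $T(Z)$. The two conditional laws are thus at expected distance $O(1/q)$, which gives the first inequality. The second follows from $p_z(\hat u(z))\ge\max p_z-\|p_z-p'_z\|_1$ and $1-\max p\le H(p)\ln a$.
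\end{proof}

\begin{remark}\label{facts}
We use two standard facts.

1. {\it Syndromes.} Let $x$ be a vector of length $\ell$ over $\F_{a^b}$, where $a^b>\ell$, and fix distinct nonzero field elements $\beta_j$. The first $r$ Reed--Solomon syndromes of $x$ are $\sum_jx_j\beta_j^i$ for $i\in[r]$. They amount to $rb$ linear forms over $\F_a$. They determine $x$ from any copy with $f$ erasures and $e$ errors, if $f+2e\le r$. For $r=O(\ell)$, computing them and decoding take $\ell(\ln\ell)^{O(1)}$ field operations \cite{jus2}.

2. {\it Sampling.} Let $\sigma$ be a uniform invertible affine map of a finite field $V$. Let $\Gamma\subseteq V$ have $w$ elements, and let $f:V\to[0,1]$. The averages of $f$ over $\sigma(\Gamma)$ and over $V$ differ by more than $t$ with probability at most $1/(wt^2)$. Indeed, distinct points are mapped to a uniform pair of distinct points. The covariances are therefore nonpositive, and Chebyshev's inequality applies.
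\end{remark}

\section{Polarization of individual sequences}

\subsection{One step under weak independence}

Guruswami and Velingker \cite{gv} proved that there is $\alpha_0=\alpha_0(a)\in(0,1]$ such that, for \emph{independent} copies $(U,M)$ and $(U',M')$ with $U\in\F_a$ and $H=H(U|M)$,
\begin{align}
H(U+U'|M,M')\ge H+\alpha_0H(1-H).\label{gv}
\end{align}
Dependence can lower the entropy of the sum, so we bound the other branch. What matters in the next lemma is that $\lambda$ stays constant as $H$ approaches $0$ or $1$. The division into three ranges is as in \cite{bgnrs}.

\begin{lemma}\label{step}
There are $\lambda,\alpha\in(0,1)$, depending only on $a$, such that the following holds. If $(U,M)$ and $(U',M')$ are $\lambda$-independent, $U\in\F_a$ and $H=H(U|M)$, then
\[
H(U'|M,M',U+U')\le\psi(H):=H-\alpha H(1-H).
\]
\end{lemma}
\begin{proof}
Let $S=U+U'$, let $H^+$ be the left-hand side, and let $p_M$ be the law of $U$ given $M$.

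{\it High entropy.} Apply \eqref{cross} to the distribution
\[
u\mapsto\frac{p_M(S-u)\,p_{M'}(u)}{(p_M\star p_{M'})(S)},
\]
where $\star$ is convolution on $\F_a$. With Jensen's inequality, this gives
\[
H^+\le2H+\log\E(p_M\star p_{M'})(S).
\]
Put $\widehat p(\xi)=\sum_up(u)e^{-2\pi\mathrm i\xi u/a}$ and $f_\xi(U,M)=\widehat p_M(\xi)e^{2\pi\mathrm i\xi U/a}$. By Fourier inversion,
\[
(p_M\star p_{M'})(S)=\frac1a\sum_{\xi\in\F_a}f_\xi(U,M)f_\xi(U',M').
\]
Here $f_0=1$ and $\E f_\xi=\E|f_\xi|^2=\E|\widehat p_M(\xi)|^2$. For $\xi\ne0$, $|\widehat p(\xi)|$ is at most the $\ell_1$ distance from $p$ to the uniform distribution. Pinsker's inequality therefore gives $\E|f_\xi|^2\le t:=2(1-H)\ln a$. By $\lambda$-independence, each term with $\xi\neq0$ has expectation of modulus at most $t(t+\lambda)$. Thus
\[
H^+\le2H-1+2(a-1)(1-H)(t+\lambda).
\]
If $1-H$ and $\lambda$ are below a suitable constant, then $H^+\le H-(1-H)/2$.

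{\it Low entropy.} In this part, entropies are in nats. Let $u^*(M)$ be a most likely symbol under $p_M$. Let $e=1-\max p_M$ and $\mathcal W=\{U\ne u^*(M)\}$, and define $e',\mathcal W'$ from $(U',M')$ in the same way. Then
\begin{align}
\pp(\mathcal W)=\E e\le H,\qquad \E[\one_{\mathcal W}\ln(1/e)]\le H.\label{low}
\end{align}
Estimate $U'$ by $u^*(M')$ if $e'\le e$, and by $S-u^*(M)$ otherwise. Let $\mathcal E$ be the event that the estimate is wrong, and fix $\theta\in(0,1)$. On $\mathcal E$, one of three things happens: $\mathcal W$ occurs with $e\le\theta$, or $\mathcal W'$ occurs with $e'\le\theta$, or both $e$ and $e'$ exceed $\theta$. By \eqref{low} and $\lambda$-independence,
\begin{align}
\pp(\mathcal E)\le H\Bigl(\frac2{\ln(1/\theta)}+\frac H{\theta^2}+\frac\lambda\theta\Bigr).\label{err}
\end{align}

The event $\mathcal D=\{S\ne u^*(M)+u^*(M')\}$ is determined by $(M,M',S)$. It satisfies $\mathcal D\subseteq\mathcal W\cup\mathcal W'$ and $\mathcal E\setminus\mathcal D\subseteq\mathcal W\cap\mathcal W'$. Let $\kappa=(\max(e,e')+\one_{\mathcal D})/32$, so that $\E\kappa\le H/8$. Apply \eqref{cross} to the distribution that gives mass $1/(1+\kappa)$ to the estimate and spreads the rest evenly. Its logarithmic loss is at most
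\[
\kappa+\one_{\mathcal E}\ln(32a)+\one_{\mathcal W\cap\mathcal W'}\ln\frac1{\max(e,e')}.
\]
The last term is at most $f(U,M)f(U',M')$, where $f=\one_{\mathcal W}\sqrt{\ln(1/e)}$. By \eqref{low} and Cauchy--Schwarz, $\E f^2\le H$ and $(\E f)^2\le H^2$. Hence
\[
H^+\le H/8+\pp(\mathcal E)\ln(32a)+H(H+\lambda).
\]
Choose $\theta$ small in \eqref{err}. If $H$ and $\lambda$ are then below a suitable constant, $H^+\le H/2$.

{\it Intermediate entropy.} It remains to treat $H\in[\eta,1-\eta]$ for a constant $\eta>0$. Let $\zeta=\alpha_0\eta(1-\eta)/6$. Lemma \ref{table}, with $P'=P$ and $q$ a large constant, gives a function $\bar M$ of $M$ with boundedly many values and $H\le H(U|\bar M)\le H+\zeta$. Let $\bar M'$ be the same function of $M'$.

If $(U,\bar M)$ and $(U',\bar M')$ were independent, \eqref{gv} and the chain rule would give
\[
H(U'|\bar M,\bar M',S)\le H-\alpha_0H(1-H)+2\zeta.
\]
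Their joint law differs from the product law by at most $\lambda$ at each of boundedly many points. For $\lambda$ small enough, part 1 of Lemma \ref{table} shows that this changes the left-hand side by at most $\zeta$. Since $H^+\le H(U'|\bar M,\bar M',S)$, we get $H^+\le H-\alpha_0H(1-H)/2$.

The lemma follows with $\alpha=\alpha_0/2$.
\end{proof}

\subsection{The transform and its speed of polarization}

Fix $\lambda$ from Lemma \ref{step} and $\Delta$ from Lemma \ref{pair}. For $N=2^\nu$, set
\[
q=N^4,\quad A=a(q+1)^{2a},\quad \mu=\frac1{aAq},\quad \Omega=aAN^2.
\]
Let $w$ be the least power of two with $w\ge\Omega^3/\mu^2$, and let $K=N^3w$. Then $w\ge N^8$ and $K=N^{O(1)}$. From now on $N$ is assumed large enough. \emph{Rounding with offset} $\omega\in[\Omega]$ is the map
\[
p\mapsto\mu\lfloor p/\mu+\omega/\Omega\rfloor .
\]
It preserves nonnegativity and moves $p$ by at most $\mu$.

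\begin{definition}[Expander polar transform]\label{transform}
\text{}\\
Inputs: symbols $y\in\F_a^K$, contexts $z\in[A]^K$, choices $d_0,\dots,d_{\nu-1}\in[\Delta]$ and offsets $\omega_0,\dots,\omega_\nu\in[\Omega]$.

Let $V_0=[K]$. Let $V_{j+1}$ be pairing number $d_j$ of $V_j$, identified with $[K/2^{j+1}]$ by ordering the pairs by their first members. For each word $s\in\{-,+\}^j$ we define functions $u_s,z_s$ on $V_j$, starting from $u_\emptyset=y$ and $z_\emptyset=z$.

(1) Let $P_s$ be the law of $(u_s(v),z_s(v))$ for uniform $v\in V_j$. Round its entries with offset $\omega_j$ to get $P'_s$. Let $T_s$ and $\hat u_s$ be the table and the guess of $P'_s$, and put $M_s=T_s\circ z_s$.

(2) If $j<\nu$, define for $(v,v')\in V_{j+1}$
\begin{align*}
u_{s-}(v,v')&=u_s(v)+u_s(v'),\\
u_{s+}(v,v')&=u_s(v'),\\
z_{s-}(v,v')&=(M_s(v),M_s(v')),\\
z_{s+}(v,v')&=(M_s(v),M_s(v'),u_{s-}(v,v')).
\end{align*}
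\end{definition}

Each $z_s$ takes values in a fixed set of size at most $A$, so $\|P_s-P'_s\|_1\le1/q$. We call the words of length $\nu$ \emph{leaves}, and number them $0,\dots,N-1$ lexicographically, with $-$ before $+$. An element $v\in V_\nu$ is a \emph{block} of $N$ positions. The vector of its leaf values $u_s(v)$ is the polar transform of the symbols in the block, up to reordering. It is an invertible linear function of those symbols and does not depend on $z$ or the offsets.

\begin{remark}\label{sc}
For a leaf $s$ and a block $v$, the context $z_s(v)$ is determined by the tables, the initial contexts in $v$, and the values $u_{s'}(v)$ at leaves $s'<s$. Indeed, for each prefix $r+$ of $s$, the recursion needs the values of $u_{r-}$ inside $v$. These are obtained by inverting the transform from the leaves that extend $r-$. The usual successive cancellation schedule \cite{ari} thus produces all the leaf contexts of a block with $O(N\nu)$ additions and table look-ups.
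\end{remark}

\begin{thm}[Polarization of individual sequences]\label{polar}
There is $\gamma\in(0,1/4]$, depending only on $a$, such that the following holds for large $N$ and $\delta=N^{-\gamma}$. Fix any offsets and any $y,z$ with $\hH(y|z)\le R\le1$. Choose $d_0,\dots,d_{\nu-1}$ independently and uniformly. With probability at least $1-\delta$, at most $(R+\delta)N$ leaves satisfy $\hH(u_s|z_s)>2\delta^2$.
\end{thm}

The pairs are not independent, so entropy is not conserved from one level to the next. Apart from quantization, however, it can only decrease. The proof follows upper bounds $h_s$ whose average is conserved exactly.

\begin{proof}
Write $H_s=\hH(u_s|z_s)$ and $\bar H_s=\hH(u_s|M_s)$. By Lemma \ref{table}, $\bar H_s\le H_s+\zeta$ with $\zeta=O(N^{-2})$.

Fix $d_0,\dots,d_{j-1}$ and a word $s$ of length $j<\nu$. This fixes $u_s$ and $M_s$. Let $(U,M)$ and $(U',M')$ be their values at the two members of a uniform pair of $V_{j+1}$. For \emph{every} $d_j$,
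\begin{align}
H_{s-}+H_{s+}&=H(U,U'|M,M')\notag\\
&\le H(U|M)+H(U'|M')\le2\bar H_s.\label{cons}
\end{align}
The last step uses concavity of conditional entropy, since the first and second members split $V_j$ into equal halves.

When $d_j$ is also random, $(U,M)$ and $(U',M')$ are $\lambda$-independent. Conditioning on $d_j$ reduces entropy, so Lemma \ref{step} shows that for \emph{at least one} $d_j$,
\begin{align}
H_{s+}\le\psi(\bar H_s).\label{gain}
\end{align}

Let $\beta_0=0$ and $\beta_{j+1}=2(\beta_j+\zeta)$, so that $\beta_\nu=O(1/N)$. Define $h_\emptyset=R$ and
\begin{align*}
h_{s+}&=\max\{H_{s+}-\beta_{j+1},\ 2h_s-1,\ 0\},\\
h_{s-}&=2h_s-h_{s+}.
\end{align*}
We claim that $h_s\in[0,1]$ and $H_s\le h_s+\beta_j$ at level $j$. Assume this for $s$. Then $\bar H_s\le h_s+\beta_{j+1}/2$, and \eqref{cons} gives
\[
H_{s-}+H_{s+}\le2h_s+\beta_{j+1}.
\]
It follows that $h_{s+}\le\min(2h_s,1)$, so both children lie in $[0,1]$. The bound on $H_{s+}$ holds by definition. According to which term attains the maximum, $h_{s-}$ is at least $H_{s-}$, or equals $1$, or equals $2h_s\ge H_{s-}-\beta_{j+1}$. This proves the claim.

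The function $\psi$ is nondecreasing and $2$-Lipschitz on $[0,1]$, and $\psi(h)\ge h^2\ge\max(2h-1,0)$. For the value of $d_j$ in \eqref{gain}, we therefore have
\begin{align}
h_{s+}\le h_s-\alpha h_s(1-h_s).\label{spread}
\end{align}

Let $\varphi(h)=\sqrt{h(1-h)}$. By concavity, $\varphi(h+t)+\varphi(h-t)$ is nonincreasing in $t\ge0$. At $t=\alpha h(1-h)$ it equals $\varphi(h)(\sqrt{x_+}+\sqrt{x_-})$, where
\[
x_\pm=(1\pm\alpha(1-h))(1\mp\alpha h).
\]
We have $x_++x_-\le2$ and $x_+x_-\le1-\alpha^2/4$. Hence $(\sqrt{x_+}+\sqrt{x_-})/2\le1-\alpha^2/32$. By \eqref{spread},
\[
\E_{d_j}\frac{\varphi(h_{s-})+\varphi(h_{s+})}2\le\rho\,\varphi(h_s),\qquad\rho=1-\frac{\alpha^2}{32\Delta}.
\]

Take $\gamma=\min\{\frac14,\frac13\log_2\frac1\rho\}$. The average of $\varphi(h_s)$ over the leaves has expectation at most $\rho^\nu\le\delta^3$. With probability at least $1-\delta$, it is at most $\delta^2$. The average of $h_s$ over the leaves is always $R$, and
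\[
\one\{h>\delta^2\}\le h+\varphi(h)/\delta\qquad(0\le h\le1).
\]
On this event, at most $(R+\delta)N$ leaves have $h_s>\delta^2$. All other leaves have $H_s\le\delta^2+\beta_\nu\le2\delta^2$.
\end{proof}

\section{Universality}

Both the tables and the set of high-entropy leaves depend on the sequence. We first obtain a scheme that needs to know neither, but uses a short random seed. We then remove the seed.

\subsection{Results for individual sequences}

The set $V_\nu$ has $N^2w$ elements, a power of two, and we identify it with a field. A \emph{seed} $d$ consists of $d_0,\dots,d_{\nu-1}$ and an invertible affine map $\sigma$ of $V_\nu$. The number of seeds is $D=N^{O(1)}$. Apply $\sigma$ to a fixed partition of $V_\nu$ into $N^2$ sets of size $w$, and call the images $\Gamma_0,\dots,\Gamma_{N^2-1}$.

For a leaf $i\in[N]$, the \emph{cell} $(g,i)$ is $(u_i(v))_{v\in\Gamma_g}\in\F_a^w$. It is zero by convention if $g\notin[N^2]$. Let $b=\lceil\log(Nw+1)\rceil$, and view each cell, padded with zeros, as $\lceil w/b\rceil$ symbols of $\F_{a^b}$. For $\tau\in[N^2+N-1]$, the \emph{diagonal} $\tau$ is the concatenation of the cells $(\tau-i,i)$ for $i\in[N]$. Its length is $B=N\lceil w/b\rceil<a^b$. Every diagonal contains each leaf once.

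\begin{definition}[Seeded compression algorithm]\label{seeded}
\text{}\\
A. Compression, given $R$, $d$ and $y\in\F_a^K$:\\
1. Store the symbols in the blocks of $\Gamma_0$. These are the checkers.\\
2. Store the first $\lceil(R+7b\delta)B\rceil$ syndromes of each diagonal.\\
Call this linear map $\Psi_{d,R}$.

\noindent B. Reconstruction (\texttt{learn-dec}), given $R$, $d$, $z$ and $\Psi_{d,R}\,y$:\\
1. Draw $\omega_0,\dots,\omega_\nu$ independently and uniformly.\\
2. Run Definition \ref{transform} on the checkers alone. That is, replace each $P_s$ by the empirical law over the elements of $V_j$ that lie inside blocks of $\Gamma_0$. Keep the resulting rounded arrays, tables and guesses.\\
3. Call a leaf $s$ \emph{hard} if its rounded array has mass more than $\delta$ on $\{(u,z):u\ne\hat u_s(z)\}$.\\
4. Process the diagonals in increasing order. Erase the cells of hard leaves. Fill each other cell $(g,i)$ with $g\in[N^2]$ by the guesses $\hat u_i(z_i(v))$, $v\in\Gamma_g$. Correct the diagonal using its syndromes.\\
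5. Invert the transform in each block.
\end{definition}

Step 4 is well defined by Remark \ref{sc}, since the cells $(g,i')$ with $i'<i$ lie on earlier diagonals than $(g,i)$.

\begin{prop}\label{inner}
For large $N$ and $R\in[0,1]$, each $\Psi_{d,R}$ has at most $(R+O(\delta\ln N))K$ rows. For every $y,z$ with $\hH(y|z)\le R$, \texttt{learn-dec} returns $y$ with probability at least $1-2\delta$ over a uniform seed and the offsets. Both algorithms run in time $K(\ln K)^{O(1)}$, given the pairings and fields.
\end{prop}
\begin{proof}
The number of rows is at most
\[
Nw+(N^2+N)\,b\,\lceil(R+7b\delta)B\rceil .
\]
This gives the stated bound, because $bB\le N(w+b)$ and $b=O(\ln N)$. The arrays have at most $2NaA\le K$ entries in total. The running time then follows from Remarks \ref{facts} and \ref{sc}.

Call the arrays, tables and guesses that Definition \ref{transform} produces from the whole sequence, with the decoder's offsets, the \emph{ideal} ones. They do not depend on $\sigma$. Consider four events, all defined from the ideal objects.

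(i) {\it The conclusion of Theorem \ref{polar} holds.} This fails with probability at most $\delta$.

(ii) {\it For every entry $p$ of every $P_s$, the rounding used at that level is constant on $[p-\mu/\Omega,p+\mu/\Omega]$.} For a given $p$, only two offsets violate this. The entries at level $j$ do not depend on $\omega_j$. So this fails with probability at most $4NaA/\Omega=4/N$.

(iii) {\it Every entry of every $P_s$ is within $\mu/\Omega$ of the corresponding frequency inside the blocks of $\Gamma_0$.} Each entry is the average over $v\in V_\nu$ of a frequency inside the block $v$. By Remark \ref{facts}, this fails with probability at most $2NaA\,\Omega^2/(\mu^2w)\le2/N$.

(iv) {\it For every leaf $s$ and every $g$, the error rate of $\hat u_s$ on $\Gamma_g$ is within $\delta$ of its error rate $e_s$ on $V_\nu$.} This fails with probability at most $N^3/(w\delta^2)\le1/N$.

All four hold with probability at least $1-2\delta$. Assume that they do. If the decoder's tables are ideal at all levels below $j$, it computes the ideal level-$j$ contexts on the checkers. By (ii) and (iii), its rounded arrays at level $j$ are then ideal too. By induction, all its arrays, tables and guesses are ideal.

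The mass tested in step 3 is within $1/q$ of $e_s$. If $\hH(u_s|z_s)\le2\delta^2$, Lemma \ref{table} bounds this mass by $2\delta^2\ln a+3/q\le\delta$. By (i), at most $(R+\delta)N$ leaves are hard. Every other leaf has $e_s\le2\delta$, so by (iv) its error rate on each $\Gamma_g$ is at most $3\delta$.

Suppose the earlier diagonals have been recovered. The current one has at most $(R+\delta)B$ erasures and at most $3\delta Nw\le3\delta bB$ wrong symbols. Its syndromes suffice to correct it. By induction, all cells are recovered.
\end{proof}

\subsection{Results for stationary sources}

Arrange the first $KW$ positions in $K$ consecutive rows of length $W$. Given shifts $o_0,\dots,o_{K-1}\in[W]$, the \emph{strand} $j\in[W]$ is the sequence of positions
\[
p_t(j)=tW+\bigl((j+o_t)\bmod W\bigr),\qquad t\in[K].
\]
The strands partition $[KW]$. The next lemma holds for any positive integers $K$ and $W$.

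\begin{lemma}\label{strand}
If $2\le KW\le n$, one can find shifts deterministically in time $n^{O(1)}$ such that, for every $j$ and every bounded real stationary process $(f_i)$,
\[
\E\Bigl(\frac1K\sum_{t}f_{p_t(j)}-\frac1{KW}\sum_{i<KW}f_i\Bigr)^2
=O\Bigl(\frac{\ln n}K\Bigr)\E f_0^2 .
\]
\end{lemma}
\begin{proof}
Let $F_j(\theta)$ be the expression in parentheses with $f_i$ replaced by $e^{2\pi\mathrm i\theta i}$. By Herglotz's theorem, the left-hand side is the integral of $|F_j|^2$ against a measure on $[0,1)$ of mass $\E f_0^2$. It is thus enough to have $|F_j(\theta)|=O(\sqrt{\ln n/K})$ for all $j$ and $\theta$. Since $|F_j'|=O(n)$, we need only check the multiples of $n^{-2}$.

For independent uniform shifts, $F_j(\theta)$ is the centered average of $K$ independent variables of modulus one. Apply Hoeffding's inequality to its real and imaginary parts, and take a union bound over the at most $n^3$ pairs $(j,\theta)$. This gives the bound with probability at least $1/2$. The exponential moments in this argument factor over $t$. The method of conditional expectations \cite{as} therefore finds the shifts one at a time in polynomial time.
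\end{proof}

\begin{definition}[Context rules]
A \emph{context rule of size $L$} is a map $\chi:\F_a^\ell\to[L]$ with $0\le\ell\le L$. For $x\in\F_a^n$, let
\[
\hH_\chi(x)=H\bigl(x_I\,\big|\,\chi(x_{I-\ell},\dots,x_{I-1})\bigr),
\]
where $I$ is uniform on $\{\ell,\dots,n-1\}$.
\end{definition}

If $\chi$ is injective, this is the empirical entropy of order $\ell$. If $\ell=0$, it is the entropy of the type of $x$.

\begin{thm}[Universal linear compression]\label{main}
For every prime $a$ there is $c>0$ such that the following holds for all large $n$ and all $R\in[0,1]$. One can construct, deterministically and in time $n^{O(1)}$, a matrix $\Phi_{n,R}$ over $\F_a$ with $n$ columns and at most $(R+n^{-c})n$ rows, together with a randomized decoder. For every stationary process $(X_i)$ on $\F_a$ and every context rule $\chi$ of size at most $n^c$, the output $\hat X^n$ of the decoder, given $\Phi_{n,R}X^n$ and $\chi$, satisfies
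\[
\pp\bigl\{\hat X^n\ne X^n\ \text{and}\ \hH_\chi(X^n)\le R\bigr\}\le n^{-c}.
\]
After the construction, compression and reconstruction take time $n(\ln n)^{O(1)}$, plus at most $n$ evaluations of $\chi$. If $R\le R_1$, every row of $\Phi_{n,R}$ is a row of $\Phi_{n,R_1}$.
\end{thm}

The proof rests on three observations:\\
1. Most strands have nearly the same statistics as the whole sequence.\\
2. Nearby strands are translates of one another, so they have the same law. Giving them different seeds then acts as a random choice of seed.\\
3. The few strands that fail can be corrected by an outer code.

\begin{proof}[Proof of Theorem \ref{main}]
{\it Parameters.} Choose a constant $c_1$ such that $(NKD)^4\le N^{c_1}$ for all large $N$. Let $N$ be the largest power of two with $N^{c_1}\le n$. Put
\begin{align*}
L&=\lceil\delta^{-1/4}\rceil,& R'&=\min(R+\delta,1),\\
W&=L^2D\lfloor n/(KL^2D)\rfloor,& J&=W/L^2 .
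\end{align*}
Note that $L^4\le N$. Take the strands of Lemma \ref{strand}. Strand $j$ has \emph{class} $j\bmod L^2$ and is assigned seed number $\lfloor j/L^2\rfloor\bmod D$. Each class contains $J$ strands.

Cut $[W]$ into consecutive \emph{segments} of length $L^2D$. A segment is \emph{regular} if no $p_t(\cdot)$ wraps around inside it. Each row wraps at most once, so at most $K$ segments are irregular. They form a fraction at most $1/N$ of all segments.

{\it Compression.} The matrix $\Phi_{n,R}$ stores the following.
\begin{enumerate}
\item The symbols outside $[KW]$, and all strands of the classes $0,\dots,L-1$.
\item For every other strand, its image under $\Psi_{d,R'}$, where $d$ is its seed.
\item Outer syndromes for each class $r\ge L$. Cut each strand into $\lceil K/b'\rceil$ symbols of $\F_{a^{b'}}$, where $b'=\lceil\log(n+1)\rceil$. For each symbol position, store $2\lceil J/L\rceil$ syndromes of the vector of $J$ symbols found there in the class.
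\end{enumerate}
Items 1 and 3 use $O(n/L)$ rows. By Proposition \ref{inner}, the total is at most $(R+O(\delta^{1/4}))n$. Only the number of syndromes per diagonal depends on $R$, so the matrices are nested.

{\it Reconstruction.} Let $\chi$ have size at most $L$. We may take the process to be two-sided, and set $Z_i=\chi(X_{i-\ell},\dots,X_{i-1})$. Then $(X_i,Z_i)$ is stationary.

The decoder treats the classes $r=L,\dots,L^2-1$ in order. Let $j$ be a strand of class $r$ in a regular segment. The $\ell$ positions before $p_t(j)$ are $p_t(j-\ell),\dots,p_t(j-1)$, which belong to earlier classes. The decoder computes the contexts of the strand from them and runs \texttt{learn-dec}, with fresh offsets for each strand. It sets the strands in irregular segments to zero. It then corrects the class with the outer syndromes. This succeeds if at most $J/L$ strands are wrong. The running time follows from Proposition \ref{inner} and Remark \ref{facts}.

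{\it Error probability.} Call a strand \emph{atypical} if the empirical laws of $(X_i,Z_i)$ on the strand and on $[KW]$ are at $\ell_1$ distance more than $N^{-2}$. Apply Lemma \ref{strand} to the indicator of each of the at most $aL$ values of $(X_i,Z_i)$. Since $K\ge N^{11}$ and $\ln n=O(\ln N)$, the expected distance is $O(N^{-3})$. Each strand is therefore atypical with probability $O(1/N)$.

The empirical laws on $[KW]$ and on $\{\ell,\dots,n-1\}$ are always at distance $O(N^{-2})$. So if $\hH_\chi(X^n)\le R$, Lemma \ref{table} shows that every strand that is not atypical has empirical conditional entropy at most $R+O(1/N)$, and hence at most $R'$.

Call a strand in a regular segment \emph{lost} if its empirical conditional entropy is at most $R'$ but \texttt{learn-dec}, given the true contexts, fails on it. Fix a regular segment and a class $r\ge L$. The $D$ strands of this class in this segment are translates of one another. By stationarity, their sequences of symbols and contexts have a common law. Each seed is assigned to exactly one of them. Averaging Proposition \ref{inner} over the common law shows that the expected number of lost strands among them is at most $2\delta D$.

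Call a strand \emph{bad} if it is atypical, lost, or in an irregular segment. In each class $r\ge L$, the expected fraction of bad strands is at most $2\delta+O(1/N)\le3\delta$. By Markov's inequality and a union bound, some such class has more than $J/L$ bad strands with probability at most $3\delta L^3=O(\delta^{1/4})$.

Suppose this does not happen and $\hH_\chi(X^n)\le R$. If the earlier classes are correct, the decoder uses the true contexts in the current class, and only bad strands can be wrong. The outer syndromes correct them. By induction, $\hat X^n=X^n$.

Finally, $N>n^{1/c_1}/2$. All the claims follow with $c=\gamma/(8c_1)$ and $n$ large.
\end{proof}

\subsection{Interpretation of Theorem \ref{main}}

The same matrix serves in each of the following situations.

\begin{corol}\label{cor}
\text{}
\begin{enumerate}
\item (Unknown source.) Let $\chi$ be injective with $\ell=\lfloor c\log n\rfloor$. For every fixed stationary ergodic source of entropy rate less than $R$, the error probability tends to zero.
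\item (Any predictor.) Let the decoder be given a predictor $f(\cdot|x_{i-\ell},\dots,x_{i-1})$ with $\ell\le n^c$. There is a constant $C$ such that, for every stationary source and large $n$, the probability that reconstruction fails while
\[
\frac1{n-\ell}\sum_{i=\ell}^{n-1}\log\frac1{f(X_i|X_{i-\ell},\dots,X_{i-1})}\le R-\frac C{n^{c/a}}
\]
is at most $n^{-c}$.
\item (Memoryless source.) Take $\ell=0$. For large $n$ and every i.i.d.\ source with $H(p)\le R$, the error probability is at most $2^{-\sqrt n}$.
\end{enumerate}
\end{corol}
\begin{proof}
1. Choose $\ell_0$ with $H(X_0|X_{-\ell_0},\dots,X_{-1})<R$. For large $n$, $\hH_\chi(X^n)$ is at most the empirical entropy of order $\ell_0$ over the same positions. By the ergodic theorem, the latter converges to this conditional entropy.

2. Let $Q=\lfloor n^{c/a}\rfloor-1$, and let $\chi$ be the vector $(\lceil Qf(u|\cdot)\rceil)_{u\in\F_a}$. It takes at most $n^c$ values. After normalization, its entry $u$ is at least $f(u|\cdot)Q/(Q+a)$. By \eqref{cross}, $\hH_\chi$ exceeds the displayed average by at most $\log(1+a/Q)$.

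3. The empirical entropy of a strand is at most the average of $\log(1/p(X_i))$ over it. This average has mean at most $R$ and variance $O(1/K)$. So the entropy exceeds $R'$ with probability $O(1/N)$. As in the proof of Theorem \ref{main}, the expected fraction of wrong strands in a class, before the outer correction, is at most $3\delta$. The strands now fail independently. Hoeffding's inequality bounds the error probability by $L^2e^{-J/L^2}$, and $J/L^2\ge n^{3/4}/2$.
\end{proof}

Part 2 says that a fixed linear map matches the rate of arithmetic coding with any predictor of memory at most $n^c$, up to a polynomially small loss. The encoder needs only a bound on that rate.

\section{Sketching and sparse recovery}

A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries. As in \cite{abbe}, measurements are taken over $\F_a$, and $p_\e$ denotes the distribution $(1-\e,\frac\e{a-1},\dots,\frac\e{a-1})$.

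\subsection{Arbitrary signals under a random rotation}

\begin{thm}\label{sparse}
Let $c$ be as in Theorem \ref{main}, let $n$ be large, and let $n^{1-c}\le k\le(1-1/a)n$. Put $R=H(p_{k/n})$. The matrix $\Phi_{n,R}$ has
\[
m\le nR+n^{1-c}=k\log\frac nk+O(k)
\]
rows. For every stationary source, the probability that $X^n$ is $k$-sparse and is not recovered is at most $n^{-c}$. In particular, for every $k$-sparse $x$, a uniformly random cyclic shift of $x$ is recovered with probability at least $1-n^{-c}$. Any matrix with this last property has at least $k\log(n/k)-1$ rows.
\end{thm}
\begin{proof}
The type of a $k$-sparse vector has entropy at most $H(p_{k/n})$. Apply Theorem \ref{main} with $\ell=0$. The periodic extension of a random cyclic shift is stationary, which gives the statement about $x$.

For the lower bound, the uniform law on $k$-sparse vectors is invariant under cyclic shifts. A vector drawn from it is thus recovered with probability at least $1/2$. This requires $a^m\ge\frac12\binom nk\ge\frac12(n/k)^k$.
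\end{proof}

{\it A channel code from Theorem \ref{sparse}.} The kernel of $\Phi_{n,R}$ is a linear code of rate at least $1-H(p_{k/n})-n^{-c}$. Let the sender and receiver share a uniform element of $[n]$. The sender rotates the codeword by this amount. The receiver rotates the received word back and decodes its syndrome. Any $k$-sparse additive error that is independent of the rotation is corrected with probability at least $1-n^{-c}$.

\begin{remark}\label{plotkin}
The error bound in Theorem \ref{main} cannot in general be made smaller than $1/(2n)$. Take $a=2$ and $k=\lfloor n/3\rfloor$. A random shift of $x$ equals $x$ with probability at least $1/n$. A smaller bound would thus make the decoder recover every $k$-sparse vector with probability more than $1/2$, so the matrix would be injective on these vectors. Its kernel would have positive rate and distance more than $2k$, contradicting the Plotkin bound.
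\end{remark}

\subsection{Sparser binary signals}

For $k<n^{1-c}$, the additive term $n^{1-c}$ can dominate. For binary signals, the strands can then be used without polarization.

\begin{prop}\label{small}
Let $a=2$ and $1\le k\le n^{1-c}$. One can construct in deterministic polynomial time a matrix with at most $(1+o(1))k\log(n/k)$ rows and a polynomial-time decoder. The error probability is $O((\ln n)^{-1/4})$ for every stationary source such that $X^n$ is almost surely $k$-sparse.
\end{prop}
\begin{proof}
A BCH syndrome with $t\lceil\log(\ell+1)\rceil$ bits recovers every $t$-sparse binary vector of length $\ell$. This settles the case $k\le\ln^3n$.

Otherwise let $W=\lfloor k/\ln^2n\rfloor$, $K=\lfloor n/W\rfloor$, $t=k/W$ and $\theta=(\ln n)^{-1/4}$. Take the strands of Lemma \ref{strand}. Store the symbols outside $[KW]$, a BCH syndrome of each strand for weight $\lfloor(1+\theta)t\rfloor$, and a BCH syndrome of $X^n$ for weight $\lfloor\theta k\rfloor$. The row count follows from $\log K=\log(n/k)+O(\ln\ln n)$ and $\log(n/k)\ge c\log n$.

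Let $w_j$ be the weight of strand $j$, and let $\bar w\le t$ be the average of these weights. Since $\E X_0^2\le k/n$, Lemma \ref{strand} gives $\E(w_j-\bar w)^2=O(t\ln n)$. If $w_j>(1+\theta)t$, then $w_j-\bar w$ exceeds both $\theta t$ and $\theta w_j/2$. Hence $w_j\le2(w_j-\bar w)^2/(\theta^2t)$. The total weight of these overloaded strands has expectation $O(W\ln n/\theta^2)=O(\theta^2k)$.

The other strands are decoded exactly. On an overloaded strand, the decoder returns a vector of weight at most $(1+\theta)t$, or zero if it finds none, and so makes at most $2w_j$ errors. With probability $1-O(\theta)$ there are at most $\theta k$ errors in all. The last syndrome corrects them.
\end{proof}

\section{Discussion and extensions}

\subsection{Universal polar coding}

Each of the three uses of the model has been replaced.
\begin{enumerate}
\item Expander pairings replace independence. They leave a constant amount of dependence at each level, which is why the seed has logarithmic length.
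\item The diagonals replace a storage set fixed in advance.
\item The checkers replace the distribution. The decoder learns the statistics of the sequence at every node, so the remaining dependence costs no rate.
\end{enumerate}

If explicitness is not required, a natural alternative to Proposition \ref{inner} is a code for memoryless sources preceded by one of polynomially many randomly drawn permutations, as in Ahlswede's elimination technique \cite{ahl}. Theorem \ref{polar} is what makes our construction deterministic.

The matrix $\Phi_{n,R}$ is not obtained by deleting rows of $G_n$, so there is no conflict with the negative results of \cite{abbe,st}. The exponent $c$ is very small and we have not tried to optimize it. The decoder is randomized only through its rounding offsets. We do not know whether it can be made deterministic with the same guarantees.

\subsection{Sparse recovery and sketching}

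For binary signals, Theorem \ref{sparse} and Proposition \ref{small} show that one random rotation gives the optimal leading constant at every sparsity $k=o(n)$. For $a>2$ we have proved this only when $k\ge n^{1-c}$. The remaining range is open, as is an analogue over the reals that is stable under noise.

\end{document}
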